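# Cognitive Action Laws with Resets: Learning the Arrow of Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fourth-order Cognitive Action Laws (CAL) are kept close to their boundary conditions by a reset plan, which sets the derivatives of the weights to zero whenever one of them reaches a threshold. This paper asks what an agent that follows this plan learns from a stream, and answers the question as the threshold tends to zero. The agent does not follow the gradient of the risk, and the limit is the same for stable and unstable laws. Under the square loss, a network with three or more outputs obeys an inverse-square law. A network with one output is driven only by the instants at which its error crosses zero. We determine this learning flow, with its exact constant, and find that it changes sign when the clips are played backwards, although the risk is unchanged. There are least-squares problems in which choosing only the playback direction of each clip produces, up to a change of speed, an arbitrarily good approximation of any vector field. Resets driven by a clock restore gradient flow.

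## 1 Introduction

An on-line learner receives its examples in some order, but we expect the order to matter less and less as learning is slowed down. The weights should then feel only the average gradient, and descend the risk. This expectation is the usual link between learning in time and batch learning.

The principle of least cognitive action [1] regards the weights as coordinates of a mechanical system. Betti, Gori and Melacci [2] derived from it the fourth-order Cognitive Action Laws, which come with boundary conditions at the end of the horizon. To make the laws causal, they showed that a short blank in the input, with suitable coefficients, can cancel the derivatives of the weights while preserving their values. They then triggered this reset whenever a derivative became too large. The same plan is used in [3, 4], and it is credited in [2, 3] with the good performance of unstable laws. Later work moved to second-order laws [5]. The analysis in [2] concerns a single reset, and the effect of many resets on what is learned seems not to have been examined.

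That effect is the subject of this paper. A large gradient triggers a reset before the weights have had time to move, so the plan favors the moments at which the gradient is small. In a fourth-order law this preference is so strong that the instants at which the gradient passes through zero outweigh all the others. Each gives the weights a kick in the direction of descent that held just *before* the crossing. The resulting flow is odd under time reversal, whereas the risk is even.

Several neighboring phenomena are known. Adaptive restarts of momentum have been studied for a fixed objective [6, 7], where there is no average over data to distort. Gradient clipping has a bias that survives small steps [8]. Adam can converge to the worst point of a periodic problem [9], and dependent data can displace the target of adaptive optimizers [10]. Shumailov et al. [11] attack stochastic gradient descent through the order of the data; there, permuting an epoch acts at second order in the step size. In the flow found here, the part that depends on the direction of time is the entire leading term.

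The trigger is a relative of Lebesgue, or send-on-delta, sampling [12, 13], whose sampling rate is the first ingredient of Theorem 1. The loss caused by resetting to zero is also familiar in spiking networks [14]. We use the Kac–Rice method of summing over zeros [15] and the ODE method of stochastic approximation [16], and we give the arguments in the form needed. To our knowledge, the zero-crossing law and its consequences are new.

## 2 Cognitive action and the reset plan

For weights $q\in\mathbf R^n$ and input $u$, the cognitive action is
$$
\Gamma(q)=\int_0^T e^{\theta t}\Big(\frac\mu2|\ddot q|^2+\frac\nu2|\dot q|^2+\gamma\,\dot q\cdot\ddot q+\frac k2|q|^2+U(q,u)\Big)dt .
$$
After division by $\mu>0$, its Euler–Lagrange equation is
$$
q^{(4)}+b\,q^{(3)}+c\,\ddot q+d\,\dot q+g(q,t)=0, \tag{1}
$$
where $b=2\theta$, $c=\theta^2+(\theta\gamma-\nu)/\mu$, $d=\theta(\theta\gamma-\nu)/\mu$ and $g=(kq+\nabla_qU(q,u(t)))/\mu$. We allow arbitrary real $b,c,d$ and assume $g\in C^2$.

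The *reset plan with threshold $\epsilon$* sets $\dot q,\ddot q,q^{(3)}$ to zero, leaving $q$ unchanged, whenever
$$
\max\{|\dot q|,|\ddot q|,|q^{(3)}|\}=\epsilon .
$$
The boundary conditions of [2] are linear and homogeneous in these three derivatives. The plan therefore enforces them at every instant up to $O(\epsilon)$, and $\epsilon\to0$ is the limit of exact enforcement.

The input is a sequence of clips, each parametrized by $I=[-\frac12,\frac12]$. We also reset at the end of every clip. Thus a clip starts from rest at some $q^0$, and ends at a point that we denote by $q^0+\Delta_\epsilon$. We write $g_0(t)=g(q^0,t)$.

A *cycle* is an interval between consecutive resets, and $\tau(t)\le1$ is the length of the cycle containing $t$. Integrating the bound $|q^{(3)}|<\epsilon$ from the start of the cycle shows that the trigger is always the third derivative, and that
$$
|\ddot q(t)|\le\epsilon\,\tau(t),\qquad |\dot q(t)|\le\epsilon\,\tau(t)^2,\qquad q^{(4)}(t)=-g_0(t)+O(\epsilon). \tag{2}
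$$
In particular, resets cannot accumulate.

**Remark 1.** The experiments of [2] use a fixed threshold and also restart a blurring schedule after each reset, which modifies the potential. We study the reset of the derivatives alone, and make no claim about those experiments.

## 3 Resets and zero crossings

We begin with a single clip. The error terms in this section depend only on $b,c,d$, on the number $\eta>0$ in the hypotheses, on a Lipschitz constant of $g$ in $q$ near $q^0$, and on $C^2$ bounds for the functions of time in the statements.

**Theorem 1.** *If $|g_0|\ge\eta$ on $I$, then*
$$
\Delta_\epsilon=-\frac{\epsilon^3}{24}\int_I\frac{g_0(t)}{|g_0(t)|^3}\,dt+O(\epsilon^4).
$$

*Proof.* See Appendix A. ∎

A frame whose gradient is twice as large thus moves the weights four times less. The integral diverges if the gradient passes through zero. For a network with one output this happens, however many weights there are, each time the error changes sign.

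To describe that case, define on $[0,1]$ the continuous positive function
$$
J(\varphi)=\frac23\varphi^{3/2}+\frac45\varphi^{5/2}+\frac1{20}\sum_{j\ge0}\Big(\sqrt{\varphi+j+1}-\sqrt{\varphi+j}\Big)^5 .
$$
The substitution $z=\sinh^2v$ gives $\int_0^\infty(\sqrt{z+1}-\sqrt z)^5dz=\int_0^\infty e^{-5v}\sinh 2v\,dv=\frac2{21}$. Hence
$$
\int_0^1J(\varphi)\,d\varphi=\frac4{15}+\frac8{35}+\frac1{210}=\frac12 . \tag{3}
$$

**Theorem 2.** *Let $g_0=\rho e$, where $\rho$ is a scalar function and $e$ is a unit vector, both of class $C^2$. Assume that $|\rho|+|\dot\rho|\ge\eta$ on $I$ and $|\rho(\pm\frac12)|\ge\eta$. Let $t_i$ be the zeros of $\rho$, and put*
$$
\Theta(t)=\int_{-1/2}^t\Big(\frac{\rho}{\epsilon}-\frac b2\,\operatorname{sgn}\rho\Big)dt' .
$$
*Then*
$$
\Delta_\epsilon=2^{3/2}\epsilon^{5/2}\sum_iJ(\varphi_i)\,\frac{\dot g_0(t_i)}{|\dot g_0(t_i)|^{5/2}}+o(\epsilon^{5/2}), \tag{4}
$$
*where the phases $\varphi_i\in[0,1]$ satisfy $\varphi_i\equiv-\operatorname{sgn}(\dot\rho(t_i))\,\Theta(t_i)+o(1)\pmod 1$.*

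*Proof.* See Appendix A. ∎

The vector $\dot g_0(t_i)$ points along $-g_0$ just before the crossing. Since $J>0$, the kick has this direction whatever the phase. The rest of the clip and the coefficients $b,c,d$ affect the leading term only through the phases.

A scaling count explains the role of the fourth order. In a law of order $N$, ordinary cycles have length of order $\epsilon$ and together move the weights by about $\epsilon^{N-1}$. A cycle near a simple zero has length of order $\sqrt\epsilon$ and moves them by about $\epsilon^{(N+1)/2}$. The second quantity first dominates at $N=4$.

The effect is already visible on a single looped clip. Take $n=1$ and $g=q-y(t)$, so that the task is to learn the mean of $y$. Suppose that each level in a compact interval is attained exactly twice, at interior times, with slopes $s_+>0$ and $-s_-<0$ such that $(s_-/s_+)^{3/2}>\max J/\min J$. The signal thus rises slowly and falls quickly. For small $\epsilon$, (4) shows that each loop lowers the weight by at least a constant times $\epsilon^{5/2}$, until it leaves the interval from below, even if it started at the mean. On the reversed clip it leaves from above.

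## 4 Reset dynamics

We now determine the long-time behavior on a random stream. Let $\Phi(q,x)\in\mathbf R^m$ be a smooth network, and let a clip consist of an input $x(t)$ and a target $y(t)$. We take the square loss, with $\mu=1$ and $k=0$. (A weight decay $k=O(\epsilon^{3/2})$ would be absorbed by the error terms in the proofs.) Then
$$
g=Ar,\qquad r=\Phi(q,x(t))-y(t),\qquad A=\big(D_q\Phi(q,x(t))\big)^{\mathsf T},
$$
and the risk is $\mathcal R(q)=\frac12\mathbf E\int_I|r|^2dt$. A dot on $g$ or $r$ denotes the time derivative at fixed $q$.

The clips are independent and identically distributed, and satisfy the following conditions.

* **(H1)** We have $y(t)=y^0(t)+\xi_0+\xi_1t$, and the $C^6(I)$ norms of $x$ and $y^0$ are bounded by a deterministic constant.
* **(H2)** Given $(x,y^0)$, the noise $\xi=(\xi_0,\xi_1)$ has a density $p$ on $\mathbf R^{2m}$. Its support and its Lipschitz constant are bounded by deterministic constants.
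* **(H3)** We have $|Av|\ge|v|/C$ for all $v\in\mathbf R^m$ and $t\in I$, with $C$ deterministic and locally bounded in $q$.

The noise may be arbitrarily small, and (H3) holds whenever each output has its own additive bias. No convexity is assumed.

### 4.1 The learning flow

**Theorem 3.** *Assume (H1)–(H3). If $m=1$, put*
$$
\lambda=\epsilon^{5/2},\qquad V(q)=\sqrt2\;\mathbf E\sum_{t:\ g(q,t)=0}\frac{\dot g(q,t)}{|\dot g(q,t)|^{5/2}} . \tag{5}
$$
*If $m\ge3$, put*
$$
\lambda=\epsilon^{3},\qquad V(q)=-\frac1{24}\,\mathbf E\int_I\frac{g(q,t)}{|g(q,t)|^3}\,dt . \tag{6}
$$
*In both cases $V$ is well defined and locally Lipschitz. Let $Q$ solve $Q'=V(Q)$ on $[0,S]$, and let $q_j$ be the weights after $j$ clips. If $q_0$ is independent of the clips and tends to $Q(0)$ in probability, then*
$$
\max_{0\le j\le S/\lambda}|q_j-Q(j\lambda)|\longrightarrow0\quad\text{in probability as }\epsilon\to0 .
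$$

*Proof.* See Appendix A. ∎

Neither flow involves $b,c,d$, so the distinction between stable and unstable laws disappears in the limit. For the constant predictor $\Phi=q$, the field (6) is $\frac1{24}\nabla\,\mathbf E\int_I|q-y(t)|^{-1}dt$. The springs of least squares have been replaced by Newtonian attraction towards the targets.

For $m=1$, write $r^0=\Phi(q,x(t))-y^0(t)$. The proof gives the equivalent formula
$$
V(q)=\sqrt2\;\mathbf E\int_I\frac{A}{|A|^{5/2}}\int_{\mathbf R}\frac{\operatorname{sgn}(\dot r^0-\xi_1)}{|\dot r^0-\xi_1|^{1/2}}\;p(r^0-t\xi_1,\xi_1)\,d\xi_1\,dt, \tag{7}
$$
where the expectation is over $(x,y^0)$.

**Corollary 1.** *Let $m=1$. Playing every clip backwards preserves $\mathcal R$ and replaces $V$ by $-V$. Consequently:*

1. *No weight vector is an asymptotically stable equilibrium of the learning flow for both a stream and its reverse.*
2. *Suppose that $Q$ exists on $[0,S]$. Training on $\lfloor S/\lambda\rfloor$ clips, and then on as many fresh clips played backwards, returns the weights to their initial value, up to an error that tends to zero in probability.*
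3. *If the law of a clip is invariant under reversal, then $V\equiv0$, whatever the gradient of the risk.*

*Proof.* The substitution $t\mapsto-t$ preserves the hypotheses and the risk, and changes the sign of every term of (5). This gives 1 and 3. For 2, apply Theorem 3 a second time, to the solution $s\mapsto Q(S-s)$ of the reversed flow. ∎

### 4.2 Recovering gradient flow

The distortion arises because the reset times depend on the gradient. Removing this dependence repairs the plan.

**Proposition 1.** *Replace the threshold by a clock that resets the derivatives every $h$ units of time, with $1/h$ an integer. The derivatives are then $O(h)$, locally uniformly in the weights. As $h\to0$, the conclusion of Theorem 3 holds for every $m$, with $\lambda=h^3$ and $V=-\nabla\mathcal R/24$.*

*Proof.* On a cycle starting at $a$, Gronwall's inequality bounds the three derivatives by $O(h)$. Thus $q^{(4)}=-g_0(a)+O(h)$, and the cycle moves the weights by $-g_0(a)h^4/24+O(h^5)$. A clip therefore moves them by $-\frac{h^3}{24}\int_Ig_0\,dt+O(h^4)$. The last step of the proof of Theorem 3 now applies. ∎

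## 5 The case of edited video

We next ask how much control the direction of time gives over the learner. Consider an editor who cannot add, remove or alter frames, and who never sees the weights. The editor only decides which clips to play backwards.

An *editing rule* is a measurable function $\sigma$ of the clip, odd under reversal, with $|\sigma|\le\frac12$. Each clip is reversed independently with probability $(1-\sigma)/2$. The distribution of frames, and hence the risk, is the same for all rules. The rules constructed below preserve (H1)–(H3), and we denote their learning fields by $V_\sigma$.

Fix a closed ball $B$ of weights and let $m=1$. Let $y=\xi_0+\xi_1t$, with $\xi$ independent of the input. Assume that $p$ is even in $\xi_1$ and positive on $[-M,M]^2$, where $M$ is sufficiently large in terms of $B$, the network and the bound on the inputs.

**Theorem 4.** *(a) Suppose that the input is constant during each clip. For every bounded measurable function $\psi(x)$, there are an editing rule and a number $\alpha>0$ such that*
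$$
V_\sigma(q)=-\alpha\,\mathbf E\Big[\big(\Phi(q,x)-\psi(x)\big)\frac{\nabla_q\Phi(q,x)}{|\nabla_q\Phi(q,x)|^{5/2}}\Big],\qquad q\in B .
$$

*(b) Let $\Phi=q\cdot x$ and $x(t)=x_0+tx_1$, where $x_0$ and $x_1$ are independent and uniform on the unit sphere and the unit ball of $\mathbf R^n$, respectively. For every continuous $W\colon B\to\mathbf R^n$ and every $\delta>0$, there are an editing rule and a number $\alpha>0$ such that $|\alpha^{-1}V_\sigma-W|<\delta$ on $B$.*

*Proof.* See Appendix A. ∎

In (a), the editor's function $\psi$ has taken the place of the targets. For example, let $\Phi=q\cdot x$ with $|x|=1$ and $\mathbf E[xx^{\mathsf T}]$ positive definite. Let $q^\circ$ be the center of $B$ and take $\psi=q^\circ\cdot x$. Then $V_\sigma=-\alpha\,\mathbf E[xx^{\mathsf T}](q-q^\circ)$, so every trajectory in $B$ converges exponentially to $q^\circ$, wherever the minimum of the risk lies.

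In (b), the risk is one fixed, strictly convex quadratic function. Nevertheless, over any finite time in $B$, the weights can be made to follow any smooth dynamics as closely as desired, including gradient ascent and periodic motion.

## 6 Conclusions

A single reset preserves the weights, but a long sequence of threshold resets changes the learning problem. For small thresholds, the gradient flow of the risk is replaced by an inverse-square flow when there are at least three outputs, and by a zero-crossing flow when there is one. The latter is odd under time reversal and can be prescribed through the playback direction alone. A clock enforces the same boundary conditions without this distortion.

Two questions remain open. With two outputs the integral (6) need not converge absolutely, and we have not determined the limit. With one output and a reversible stream the flow (5) vanishes, and we have not determined the slower motion that replaces it.

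## Appendix A. Proofs of theorems

The letter $C$ denotes constants with the uniformity specified in Sections 3 and 4.

**Proof of Theorem 1.** On a cycle starting at $a$, (2) gives
$$
q^{(3)}(a+s)=-g_0(a)s+O(s^2+\epsilon s).
$$
The cycle therefore has length $\tau=\epsilon/|g_0(a)|+O(\epsilon^2)$. Integrating three times, it moves the weights by
$$
-\frac{\tau^4}{24}g_0(a)+O(\epsilon^5)=\tau\Big(-\frac{\epsilon^3}{24}\frac{g_0(a)}{|g_0(a)|^3}+O(\epsilon^4)\Big).
$$
These terms form a Riemann sum of mesh $O(\epsilon)$. The last cycle, which may be incomplete, contributes $O(\epsilon^4)$. ∎

**Proof of Theorem 2.** Write $w=-q^{(3)}=\zeta e+w^\perp$, where $\zeta=w\cdot e$.

*Step 1: lengths of cycles.* By (2), between resets we have
$$
\dot\zeta=\rho+O(\epsilon),\qquad \dot w^\perp=O(\epsilon). \tag{8}
$$
Since $|\zeta|\le\epsilon$, the integral of $\rho$ over any subinterval of a cycle is $O(\epsilon)$. The number of zeros is bounded, so the integral of $|\rho|$ over a cycle is also $O(\epsilon)$.

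Let $\delta(t)$ be the distance from $t$ to the zeros of $\rho$, with $\delta=1$ if there are none. The hypotheses give $|\rho|\ge\delta/C$. On an interval of length $\tau$ containing $t$, the integral of $\delta$ is at least $\tau^2/C$. It is also at least $\tau\delta(t)/2$ if $\delta(t)\ge2\tau$. Hence
$$
\tau(t)\le C\min\{\sqrt\epsilon,\ \epsilon/\delta(t)\}. \tag{9}
$$
Together with (2), this gives, for every $K\ge1$,
$$
\int_{\{\delta\ge K\sqrt\epsilon\}}|\dot q|\,dt\le C\epsilon^{5/2}/K . \tag{10}
$$

*Step 2: counting resets.* By (8), $|w^\perp|\le C\epsilon\tau$ on a cycle of length $\tau$. By (2) and (9), the quantities $w^\perp$, $\ddot q$, $\dot q$ and $q-q^0$ are all $O(\epsilon^{3/2})$. Since $e\cdot\dot e=0$, equation (1) now gives
$$
\dot\zeta=\dot w\cdot e+w^\perp\cdot\dot e=\rho-b\zeta+O(\epsilon^{3/2}).
$$

Just before a triggered reset we have $|w|=\epsilon$, so $\zeta/\epsilon=\pm1+O(\tau^2)$. Let $N(t)$ be the sum of these signs up to time $t$. The sum of the squared lengths of all cycles is $O(\sqrt\epsilon)$, so
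$$
N(t)+\frac{\zeta(t)}\epsilon=\int_{-1/2}^t\Big(\frac\rho\epsilon-b\,\frac\zeta\epsilon\Big)dt'+O(\sqrt\epsilon).
$$

Fix $\delta_0>0$. On a complete cycle in $\{\delta\ge\delta_0\}$ starting at $a$, we have $\dot\zeta=\rho(a)(1+o(1))$. The mean of $\zeta/\epsilon$ over that cycle is therefore $\frac12\operatorname{sgn}\rho+o(1)$. The other cycles have total length $O(\delta_0+\sqrt\epsilon)$. Letting first $\epsilon$ and then $\delta_0$ tend to zero, we obtain, uniformly on $I$,
$$
N(t)+\zeta(t)/\epsilon=\Theta(t)+o(1). \tag{11}
$$

*Step 3: resets near a zero.* Replacing $(\rho,e)$ by $(-\rho,-e)$ if necessary, assume that $\kappa=\dot\rho(t_i)>0$. Put $t=t_i+\ell s$ with $\ell=\sqrt{2\epsilon/\kappa}$. For bounded $s$ we have $\Theta=\Theta(t_i)+s^2+o(1)$.

Number the resets in the variable $s$ so that $s_0\le0<s_1$. By (9), their spacings are bounded. For each fixed $j$, (11) gives
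$$
\zeta/\epsilon=s^2-s_j^2+o(1)\qquad(s_j\le s<s_{j+1}). \tag{12}
$$
At the end of the cycle this yields $|s_{j+1}^2-s_j^2|=1+o(1)$. At $s=0$ it yields $s_0^2\le1+o(1)$. Since $s^2$ is monotone on each half-line,
$$
s_{-j}^2=s_0^2+j+o(1),\qquad s_{1+j}^2=s_1^2+j+o(1)\qquad(j\ge0).
$$

If $s_1^2>s_0^2$, set $\varphi=\min\{1,s_0^2\}$. Otherwise $s_1^2=s_0^2-1+o(1)$, which forces $s_1=o(1)$ and $s_0^2=1+o(1)$; in this case set $\varphi=0$. Put $a_j=\sqrt{\varphi+j}$. In both cases the resets near $t_i$ are, up to $o(1)$,
$$
\dots,\,-a_2,\ -a_1,\ -a_0,\ a_1,\ a_2,\dots
$$
Evaluating (11) at the reset near $-a_0$ gives $\varphi+\Theta(t_i)\in\mathbf Z+o(1)$, as claimed.

*Step 4: the kick.* By (12), a cycle whose endpoints are $a+o(1)$ and $a'+o(1)$ moves the weights by $\epsilon\ell^3\big(D(a,a')e(t_i)+o(1)\big)$, where
$$
D(a,a')=\int_a^{a'}\frac{(a'-s)^2}{2}(a^2-s^2)\,ds=-\frac{(a'-a)^4(4a+a')}{60}.
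$$
Mirror-image cycles satisfy $D(a,a')+D(-a',-a)=(a'-a)^5/20$. For the central cycle,
$$
D(-a_0,a_1)-D(a_0,a_1)=\int_{-a_0}^{a_0}\frac{(a_1-s)^2}2(\varphi-s^2)\,ds=\frac23\varphi^{3/2}+\frac45\varphi^{5/2}.
$$
The sum of $D$ over the cycles between $-a_j$ and $a_j$ therefore tends to $J(\varphi)$ as $j\to\infty$, uniformly in $\varphi$.

By (10), the cycles outside these windows around the zeros contribute $O(\epsilon^{5/2}/\sqrt j)$. Let first $\epsilon\to0$ and then $j\to\infty$. Since
$$
\epsilon\ell^3e(t_i)=2^{3/2}\epsilon^{5/2}\,\dot g_0(t_i)/|\dot g_0(t_i)|^{5/2},
$$
we obtain (4). ∎

To average (4) over clips, we must control those in which the error nearly has a multiple zero.

**Lemma 1.** *Under the hypotheses of Theorem 3, for every compact set $B$,*
$$
\lim_{L\to\infty}\ \limsup_{\epsilon\to0}\ \sup_{q^0\in B}\ \mathbf E\big(|\Delta_\epsilon|/\lambda-L\big)_+=0 .
$$

*Proof.* By (2), $|\Delta_\epsilon|\le\epsilon\int_I\tau(t)^2dt$. Also by (2), a primitive $G$ of $g_0$ oscillates by $O(\epsilon)$ on each cycle.

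Put $h_*=\epsilon^{1/7}$, and suppose that $\tau(t)\ge h$ with $h\le h_*$. Choose an interval of length $h$ that contains $t$ and lies in its cycle. There, $G$ differs from its Taylor polynomial of degree six at $t$ by $O(h^7)=O(\epsilon)$. That polynomial thus oscillates by $O(\epsilon)$. Markov's inequality for derivatives of polynomials gives $|g_0(t)|\le C\epsilon/h$ and $|\dot g_0(t)|\le C\epsilon/h^2$. By (H3),
$$
|r(t)|\le C\epsilon/h,\qquad|\dot r(t)|\le C\epsilon/h^2 . \tag{13}
$$
By (H2), both $r(t)$ and the pair $(r(t),\dot r(t))$ have bounded densities. Hence
$$
\mathbf P(\tau(t)\ge h)\le C\min\{\epsilon/h,\ \epsilon^2/h^3\}^m\qquad(h\le h_*).
$$
We insert this bound into the following inequality, valid for $H\le h_*$:
$$
\mathbf E[\tau^2;\tau\ge H]\le H^2\,\mathbf P(\tau\ge H)+\int_H^{h_*}2h\,\mathbf P(\tau\ge h)\,dh+\mathbf P(\tau\ge h_*).
$$

Fix $K\ge1$. If $m\ge3$, the times with $\tau\ge K\epsilon$ contribute at most $C\epsilon^2/K+C\epsilon^{18/7}$ to the mean of $\int_I\tau^2$. The other times contribute at most $K^2\epsilon^2$ on every clip. This proves the lemma for $m\ge3$.

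If $m=1$, divide the times into four classes.

* Those with $\tau\ge K\sqrt\epsilon$ contribute at most $C\epsilon^{3/2}/K+C\epsilon^{11/7}$ in mean.
* Those with $\tau\le\sqrt\epsilon/K$ contribute at most $\int_0^{\sqrt\epsilon/K}2h\,\mathbf P(\tau\ge h)\,dh\le C\epsilon^{3/2}/K$ in mean.
* At the remaining times, $\tau^2\le K^2\epsilon$, and (13) gives $|r|\le CK\sqrt\epsilon$. Those at which also $|\dot r|\le K^{-4}$ contribute at most $C\epsilon^{3/2}/K$ in mean, by the bound on the joint density.
* The rest form a set of measure at most $CK^9\sqrt\epsilon$ on every clip. Indeed, cut $I$ into $O(K^4)$ intervals on which $\dot r$ varies by at most $K^{-4}/2$. On each interval that meets this set, $r$ is monotone and $|\dot r|\ge K^{-4}/2$.

Thus $|\Delta_\epsilon|/\lambda\le CK^{11}+Y$, where $Y\ge0$ and $\mathbf EY\le C/K+C\epsilon^{1/14}$. Since $K$ is arbitrary, the lemma follows. ∎

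**Proof of Theorem 3.**

*Step 1: the field.* Let $m=1$, and fix $q,x,y^0,\xi_1$. The zeros of $r$ are the preimages of $\xi_0$ under $t\mapsto r^0(t)-t\xi_1$, whose derivative is $\dot r$. By Sard's theorem, they are almost surely simple and interior. At a zero we have $\dot g=A\dot r$.

The change of variables from $\xi_0$ to $t$, counted with multiplicity, contributes a factor $|\dot r|$ and turns (5) into (7). The same calculation with absolute values proves integrability. After the substitution $v=\dot r^0-\xi_1$, the locally integrable factor $\operatorname{sgn}(v)|v|^{-1/2}$ in (7) no longer depends on $q$. The other factors are locally Lipschitz in $q$ and have bounded support in $v$. Hence $V$ is locally Lipschitz.

For $m\ge3$, let $p_t$ be the conditional density of $\xi_0+t\xi_1$, which is Lipschitz with bounded support. Then
$$
V=-\frac1{24}\,\mathbf E\int_I\int_{\mathbf R^m}\frac{Av}{|Av|^3}\,p_t(r^0-v)\,dv\,dt .
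$$
The quotient and its derivative in $q$ are $O(|v|^{-2})$, which is locally integrable. The same conclusions follow.

*Step 2: the mean displacement.* We claim that $\mathbf E\Delta_\epsilon/\lambda\to V(q^0)$ locally uniformly in $q^0$. Since $V$ is continuous, it suffices to take initial weights $q^0_\epsilon\to q$ and prove convergence to $V(q)$.

Define an event $E_\eta$ in terms of the error at $q$. For $m\ge3$, it is the event that $|r|\ge\eta$ on $I$. For $m=1$, it is the event that $|r|+|\dot r|\ge\eta$ on $I$ and $|r(\pm\frac12)|\ge\eta$. In both cases $\mathbf P(E_\eta)\to1$ as $\eta\to0$. For $m=1$ this follows from Step 1, and for $m\ge3$ it holds because a $C^1$ curve has measure zero.

By Lemma 1 and the integrability in Step 1, we may restrict all expectations to $E_\eta$, with $\eta$ fixed. For $m\ge3$, Theorem 1 then proves the claim.

For $m=1$, Theorem 2 applies uniformly on $E_\eta$ for small $\epsilon$, with $\rho=|A|r$ and $e=A/|A|$. It remains to average the phases. Fix $x,y^0,\xi_1$. The relevant values of $\xi_0$ are covered by finitely many compact intervals $Z$ on which all zeros are simple and interior.

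On each $Z$, the zeros $t_i$ at the weights $q^0_\epsilon$ are functions of $\xi_0$. They are bounded in $C^2(Z)$ and converge to the zeros at $q$. The function $\epsilon\Theta(t_i)$ is also bounded in $C^2(Z)$, because $\int_{-1/2}^{t_i}\operatorname{sgn}\rho$ is an affine function of the zeros. Since $\rho(t_i)=0$,
$$
\frac{\partial}{\partial\xi_0}\,\epsilon\Theta(t_i)=-\int_{-1/2}^{t_i}|A|\,dt+O(\epsilon),
$$
which is bounded away from zero. Integration by parts gives
$$
\int_Zf(\xi_0)\,e^{2\pi\mathrm i\,l\,\Theta(t_i)}\,d\xi_0\longrightarrow0
$$
for every integer $l\ne0$ and every $f\in C^1(Z)$. By density, this holds for every $f\in L^1(Z)$.

By Theorem 2, the same is true with $\varphi_i$ in place of $\Theta(t_i)$. Weyl's criterion and (3) then give $\int_ZfJ(\varphi_i)\,d\xi_0\to\frac12\int_Zf\,d\xi_0$. We insert this into (4) and use bounded convergence in $x,y^0,\xi_1$. The resulting constant is $2^{3/2}\cdot\frac12=\sqrt2$, and the claim follows.

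*Step 3: many clips.* Let $B$ be the closed unit neighborhood of $Q([0,S])$, and stop the sequence when it first leaves $B$. By Step 2, up to that time and for $j\le S/\lambda$,
$$
q_j=q_0+\lambda\sum_{l<j}V(q_l)+\mathcal M_j+o(1),
$$
where $\mathcal M_j$ is the martingale formed by the centered increments. Split each $\Delta_\epsilon/\lambda$ into its projection on the ball of radius $L$ and a remainder. Doob's inequality for the first part gives
$$
\mathbf E\max_j|\mathcal M_j|\le2L\sqrt{S\lambda}+2S\sup_{q^0\in B}\mathbf E\big(|\Delta_\epsilon|/\lambda-L\big)_+ .
$$
By Lemma 1, the left side tends to zero. The discrete Gronwall inequality now shows that $\max_j|q_j-Q(j\lambda)|\to0$ in probability, up to and including the stopping time. In particular, the probability of leaving $B$ tends to zero. ∎

**Proof of Theorem 4.** In both parts, the law $P$ of an unedited clip is invariant under reversal. Since $\sigma$ is odd, the edited law is $(1+\sigma)P$. The field (5) is linear in the law and vanishes for $P$. Thus $V_\sigma$ is given by (7) with $p$ replaced by $\Sigma=\sigma p$.

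We choose $\Sigma$ bounded, odd under reversal, uniformly Lipschitz in $\xi$, supported in $\xi\in[-M,M]^2$, and proportional to a small number $\beta>0$. Then $\sigma=\Sigma/p$, extended by zero, is an editing rule. The edited conditional density is $p+\Sigma$ divided by a number in $[\frac12,\frac32]$, so (H2) is preserved.

Below, $\chi$ is a smooth cutoff equal to one at every value of $r^0-t\xi_1$ that occurs for $q\in B$, $t\in I$ and $\xi_1$ in the support of $\Sigma$. The required supports fit in $[-M,M]^2$ when $M$ is large.

(a) Take
$$
\Sigma=\beta\,\chi(\xi_0)\,(\xi_0-\psi(x))\,\xi_1\,(1-|\xi_1|)_+ .
$$
Here $\dot r^0=0$, so the inner integrand of (7) is
$$
-\beta\,(\Phi-\psi-t\xi_1)\,|\xi_1|^{1/2}(1-|\xi_1|)_+ .
$$
Its integral over $t$ and $\xi_1$ is $-\frac8{15}\beta(\Phi-\psi)$. This proves (a), with $\alpha=8\sqrt2\beta/15$.

(b) Let $R=\max_B|q|$, and let $f(x_0,x_1,\xi_1)$ be smooth and supported in $R<\xi_1<R+1$. Take
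$$
\Sigma=\beta\,\chi(\xi_0)\big(f(x_0,x_1,\xi_1)-f(x_0,-x_1,-\xi_1)\big).
$$
By reversal, the two terms contribute equally to (7). Since $\dot r^0=q\cdot x_1$, we get $V_\sigma=2\sqrt2\,\beta\,W_f$, where
$$
W_f(q)=-\mathbf E\Big[\bar e(x_0,x_1)\int\frac{f(x_0,x_1,\xi_1)}{\sqrt{\xi_1-q\cdot x_1}}\,d\xi_1\Big],\qquad \bar e(x_0,x_1)=\int_I\frac{x_0+tx_1}{|x_0+tx_1|^{5/2}}\,dt .
$$

It remains to show that the linear space of the fields $W_f$ is dense in $C(B;\mathbf R^n)$. Suppose that a finite vector measure $\omega$ on $B$ annihilates it. Since $f$ is arbitrary, continuity gives
$$
\bar e(x_0,x_1)\cdot\int_B\frac{d\omega(q)}{\sqrt{\xi_1-q\cdot x_1}}=0
$$
for all $x_0,x_1$ and all $\xi_1\in(R,R+1)$.

We have $\bar e(x_0,0)=x_0$. For small $x_1$, the vectors $\bar e(x_0,x_1)$ therefore span $\mathbf R^n$ as $x_0$ varies, and the vector integral itself vanishes.

All Taylor coefficients of $(1-z)^{-1/2}$ are nonzero, so expanding in $x_1$ gives $\int_B(q\cdot x_1)^j\,d\omega=0$ for every $j\ge0$ and every $x_1$. Powers of linear forms span the polynomials, so $\omega=0$ by the Weierstrass theorem. The Hahn–Banach theorem gives the required density. ∎
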